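\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Anomalous dissipation and the tracking cost]{Anomalous dissipation and
the tracking cost for the three-dimensional periodic LANS-$\alpha$ model under
a fixed steady control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dependence on the viscosity $\nu$ of a distributed control problem with
$D(A)$-tracking for the three-dimensional Lagrangian averaged
Navier-Stokes-$\alpha$ model is studied in a periodic box. For every fixed
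$\alpha>0$, a steady trigonometric polynomial control, independent of $\nu$,
is constructed which sustains a smooth time-periodic flow for each small
$\nu$. These flows, whose initial velocities depend on $\nu$, are uniformly
Lipschitz in space, and their rate of energy dissipation has a positive limit
as $\nu\to0$. Consequently, the bound of order $T/\nu$ for the cost of flows of
bounded energy is attained, uniformly in the horizon $T\geq1$.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the cost of controlling the Lagrangian averaged
Navier-Stokes-$\alpha$ (LANS-$\alpha$) model at small viscosity. The model was
proposed as a turbulence closure by Chen, Foias, Holm, Olson, Titi and Wynne
\cite{chen}. On the box $\T^3$, where $\T=\R/2\pi\Z$, it reads
\begin{equation}\label{lans}
\left\{\begin{aligned}
&m_t-\nu\Delta m+(u\cdot\nabla)m+\textstyle\sum_jm_j\nabla u_j+\nabla p=v,\\
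&m=(I-\alpha\Delta)u,\qquad\nabla\cdot u=0.
\end{aligned}\right.
\end{equation}
Here $u$ is the averaged velocity, $p$ the pressure, $v$ the control, $\nu$ the
viscosity and $\alpha^{1/2}$ the filter width, which stays fixed throughout.

The filter is often described as stopping the cascade of energy below the scale
$\alpha^{1/2}$. On the other hand, the scaling arguments of \cite{FHT1} and the
simulations of \cite{PHMP} indicate a second inertial range below that scale.
The rigorous theory provides global well-posedness \cite{FHT2} and upper bounds
for the mean dissipation rate \cite{GH}, in the spirit of Doering and Foias
\cite{DF}. For $\nu=0$, energy is conserved in $C_tH^1\cap L^3_tB^s_{3,\infty}$
when $s>1$ \cite{BN} (see also \cite{BT}). Beekie and Novack \cite{BN}
constructed rougher inviscid solutions which do not conserve it. These come
from convex integration, and not from viscous flows.

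Villamizar-Roa and Ortega-Torres \cite{VO} studied the minimization of
\begin{equation}\label{J}
J(u,v)=\frac{\gamma_1}2\int_0^T\|A(u-u_d)\|^2dt
+\frac{\gamma_2}2\|u(T)-u_T\|^2+\frac{\gamma_3}2\int_0^T\|v\|^2dt
\end{equation}
under the constraints $v_a\leq v\leq v_b$, where $A$ is the Stokes operator.
Working in a bounded domain, they obtained optimal controls and an optimality
system; see also \cite{MOV}. The tracking norm in \eqref{J} is the one in which
\eqref{lans} dissipates energy. Their estimate of it, which also supplies the
compactness in their existence proof, carries a factor $1/\nu$. We ask whether
this factor can be improved over long horizons, when the energy stays bounded
and the control is smooth and fixed.

We prove that in the periodic box it cannot. For each $\alpha>0$ we find one
steady control $f=f(x_3)$, a trigonometric polynomial, such that \eqref{lans}
has a smooth time-periodic solution $u^\nu$ for every small $\nu$, with
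\[
\sup_{\nu,t}\|u^\nu(t)\|_{W^{1,\infty}}<\infty,\qquad
\lim_{\nu\to0}\nu\alpha\|Au^\nu(t)\|^2=c_*>0.
\]
Thus $J(u^\nu,f)$ is of order $T/\nu$, and the filter does not prevent a steady
supply of energy from reaching arbitrarily small scales. We know of no earlier
example of anomalous dissipation for the LANS-$\alpha$ model at fixed $\alpha$.
The result concerns particular solutions, whose initial values depend on $\nu$.
We do not treat their stability, nor domains with walls.

For the Navier-Stokes equations, Bru\`e and De Lellis \cite{BDL} obtained
anomalous dissipation on a finite time interval with forces depending on $\nu$;
see \cite{CP} for more recent work. Cheskidov \cite{Ch} obtained it for
long-time averages, with forces which depend on $t$ and $\nu$ and converge in
$C(\R;L^2)$. The constructions of \cite{BDL,Ch} mix a passive scalar. For
\eqref{lans} the corresponding scalar is a component of $m$. Its contribution
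to the dissipation is controlled by its $L^2$ norm, which mixing does not
increase, so another mechanism is needed.

We use waves of frequency $\lambda\sim\nu^{-1/2}$ and amplitude $1/\lambda$.
In the LANS-$\alpha$ model their energy, turnover time and viscous time are all
of order one. A large-scale shear therefore acts on them as a bilinear control
in a nonlinear cell problem, and we choose the shear so that three families of
waves regenerate one another. The design borrows the Orr mechanism \cite{Orr},
the two-scale dynamo effect of helical flows \cite{Rob}, parametric resonance
and relaxed controls \cite{War}. It is a self-sustaining process in the general
sense of Waleffe \cite{Wal}.

Section 2 fixes the notation and recalls two perturbation tools. Section 3
states the main theorem and derives the bounds for the cost. Section 4 solves
the cell problem. In Section 5 the cell solution is turned into exact solutions
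of \eqref{lans} with a control independent of $\nu$.

\section{Preliminaries}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of
$L^2$, and $e_1,e_2,e_3$ for the standard basis. A vector is \emph{horizontal}
if its third component vanishes; we identify such vectors with elements of
$\R^2$. On the torus $A=-\Delta$. Solutions of \eqref{lans} in
$L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$ satisfy (cf.\ \cite{FHT2})
\begin{equation}\label{energy}
\frac12\frac d{dt}\big(\|u\|^2+\alpha\|\nabla u\|^2\big)
+\nu\big(\|\nabla u\|^2+\alpha\|Au\|^2\big)=(v,u).
\end{equation}
Up to gradients, the nonlinear term of \eqref{lans} equals each of
\begin{equation}\label{forms}
-u\times\curl m\qquad\mbox{and}\qquad
\sum_i\partial_i\Big(u_im-\alpha\sum_j\partial_iu_j\nabla u_j\Big).
\end{equation}

We shall use functions $b(\tau,y)=\sum_k\hat b(\tau,k)e^{ik\cdot y}$, with
$\tau\in\T$ and $y$ in a flat torus. If $E$ is a space of functions of $\tau$,
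then $\ell^1(E)$ has the norm $\sum_k\|\hat b(\cdot,k)\|_E$. It is an algebra
when $E$ is. An operator acting separately on each mode $k$ is compact if its
blocks are compact and their norms tend to zero as $|k|\to\infty$.

A fixed point $x_0$ of a map $\K$ is called \emph{regular} if $I-\K'(x_0)$ is
invertible.

\begin{lemma}\label{persist}
Let $\K_j$ and $\K$ be $C^2$ maps from a ball centered at $x_0$ in a Banach
space into that space, with uniformly bounded second derivatives. Suppose that
$\K_j\to\K$ uniformly and that $x_0$ is a regular fixed point of $\K$. Then,
for large $j$, $\K_j$ has a regular fixed point $x_j$, and $x_j\to x_0$. The
index may also be a continuous parameter.
\end{lemma}
\begin{proof}
For small $r$, Taylor's formula bounds $\|\K_j'(x_0)-\K'(x_0)\|$ by
$2r^{-1}\sup\|\K_j-\K\|+Cr$. Hence $\K_j'(x_0)\to\K'(x_0)$. Given a
sufficiently small closed ball around $x_0$, the map
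$x\mapsto x-(I-\K'(x_0))^{-1}(x-\K_j(x))$ therefore sends it into itself and
has derivative of norm at most $1/2$ there, once $j$ is large.
\end{proof}

\begin{lemma}[Analytic Fredholm theorem, {\cite[Theorem VI.14]{RS}}]\label{fred}
Let $K(\theta)$ be an analytic family of compact operators on a Hilbert space,
defined on a connected open subset of $\mathbb C$. If $I+K(\theta)$ is
invertible at one point, then the points where it is not invertible do not
accumulate in that set.
\end{lemma}

\section{The control problem: Sharp growth of the cost}
The following theorem is proved in Sections 4 and 5.

\begin{theorem}\label{main}
Let $\alpha>0$. There are constants $c,c_*,C,\nu_0>0$ and a horizontal
trigonometric polynomial $f=f(x_3)$ of mean zero such that, for every
$\nu\in(0,\nu_0)$, system \eqref{lans} with $v=f$ has a smooth time-periodic
solution $u^\nu$ on $\T^3\times\R$ with the following properties.
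\begin{itemize}
\item[(i)] For all $t$, $\|u^\nu(t)\|_{W^{1,\infty}}\leq C$, and the mean of
$u^\nu(t)$ is $ce_3$.
\item[(ii)] As $\nu\to0$, $\nu\alpha\|Au^\nu(t)\|^2\to c_*$ uniformly in $t$.
\item[(iii)] As $\nu\to0$, $u^\nu$ converges uniformly to a steady $C^1$ field
$\bar u(x_3)$ with $(f,\bar u)=c_*$. This field does not solve \eqref{lans}
with $\nu=0$ and $v=f$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cost}
Fix $\alpha,\gamma_1,\gamma_2,\gamma_3>0$, a time-independent target
$u_d\in H^2(\T^3)$, and $u_T\in L^2(\T^3)$.
\begin{itemize}
\item[(a)] If $\nu\leq1\leq T$ and a solution of \eqref{lans} in
$L^2(0,T;H^2)$ satisfies $\|u(t)\|_{H^1}+\|v(t)\|\leq K$ on $[0,T]$, then
$J(u,v)\leq C_KT/\nu$.
\item[(b)] The solutions of Theorem \ref{main} satisfy these hypotheses with a
fixed $K$, and
\[
\lim_{\nu\to0}\ \sup_{T\geq1}\
\Big|\frac\nu T\,J(u^\nu,f)-\frac{\gamma_1c_*}{2\alpha}\Big|=0.
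\]
\end{itemize}
\end{corollary}
\begin{proof}
Integrating \eqref{energy} gives $\nu\alpha\int_0^T\|Au\|^2dt\leq C_K(1+T)$,
which implies (a). By (ii), $\nu\|A(u^\nu-u_d)\|^2\to c_*/\alpha$ uniformly in
$t$. By (i), the last two terms of \eqref{J} are $O(T)$. This proves (b).
\end{proof}

\begin{remark}
For the initial velocity $u^\nu(0)$, the pair $(u^\nu,f)$ is admissible
whenever $v_a\leq f\leq v_b$. Hypothesis (H3) of \cite{VO} allows
$v_a=v_b=f$, and then (b) describes the optimal value. For wider constraints it
describes the cost of an admissible control, and we claim no lower bound for
the minimum.
\end{remark}

\begin{remark}
The same control also has the laminar state $U(x_3)+ce_3$, where
$(c\partial_3-\nu\partial_3^2)(1-\alpha\partial_3^2)U=f$. It is bounded in
every $C^k$ uniformly in $\nu$, and its cost is $O(T)$.
\end{remark}

\begin{remark}
The mean flow can be removed. The field $u^\nu(x+cte_3,t)-ce_3$ has mean zero
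and solves \eqref{lans} with the control $f(x_3+ct)$, which is still
independent of $\nu$. It satisfies the Lipschitz bound in (i), and (ii).
\end{remark}

\section{A cell problem: Existence of a self-sustained solution}
For an integer $L\geq1$, let $Y=\T\times\T\times(\R/2\pi L\Z)$, with
frequencies $k\in\Z\times\Z\times L^{-1}\Z$. Put
\[
g_0=(1,1,0),\qquad g_1=(-1,1,0),\qquad g_2=(0,0,1),\qquad
\partial_0=g_0\cdot\nabla_y.
\]
Let $Ry=(y_2,y_1,-y_3)$ be the half turn about $g_0$. A real vector field $b$
on $\T\times Y$ is \emph{symmetric} if $b(\tau+\pi,Ry)=Rb(\tau,y)$. We denote
by $\curl^{-1}$ and $\curl^{-3}$ the multipliers $i|k|^{-2}k\times$ and
$i|k|^{-4}k\times$.

\subsection{Cell systems and their perturbation}
By \emph{coefficients} we mean real symmetric matrices $Q(\tau)$ and
$\Lambda(\tau,k)=\Lambda(\tau,-k)$, $k\neq0$, measurable in $\tau$, such that
\begin{gather}
C_0^{-1}I\leq Q\leq C_0I,\qquad|\Lambda(\tau,k)|\leq C_0|k|^{-2},\qquad
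\Lambda(\tau,k)k=0,\label{coef}\\
Q(\tau+\pi)=RQ(\tau)R,\qquad\Lambda(\tau+\pi,Rk)=R\Lambda(\tau,k)R.\notag
\end{gather}
Regarding $\Lambda$ as a Fourier multiplier, we consider the system
\begin{equation}\label{cell}
\partial_\tau b-\nabla\cdot(Q\nabla b)+d\,\partial_0b=\curl(w\times b),\qquad
w=\Lambda\curl^{-1}b.
\end{equation}
The unknowns are a drift $d\in\R$ and a symmetric field $b\in\ell^1(C^0)$ of
mean zero in $y$. On the mode $k$, the operator
$\mathcal H=\partial_\tau-\nabla\cdot Q\nabla$ satisfies
\begin{equation}\label{heat}
|k|^2\|\mathcal H^{-1}\phi\|_\infty+\|\partial_\tau\mathcal H^{-1}\phi\|_\infty
\leq C\|\phi\|_\infty.
\end{equation}
By iteration, the Fourier coefficients of $b$ and $\partial_\tau b$ decrease
faster than any power of $|k|$. Moreover $\nabla\cdot b=0$, since it is a
periodic solution of the homogeneous equation. The same holds for solutions of
the linearized system.

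\begin{definition}\label{nondeg}
A solution $(b,d)$ is \emph{nondegenerate} if $\partial_0b\neq0$ and every
solution $(\dot b,\dot d)$ of the linearization of \eqref{cell}, in the same
class, is a multiple of $(\partial_0b,0)$.
\end{definition}

Near a solution $b_0$ we remove the translations by appending the equation
\begin{equation}\label{phase}
d=d+\varphi(b-b_0),
\end{equation}
where $\varphi$ is a bounded linear functional with
$\varphi(\partial_0b_0)\neq0$. If $b_0$ is nondegenerate, the linearization of
the enlarged system at $b_0$ is injective. Conversely, if it is injective at a
solution $b$ with $\partial_0b\neq0$, then $b$ is nondegenerate, since the
linearization of \eqref{cell} then has a kernel of dimension at most one.

\begin{lemma}\label{open}
Let $(Q_j,\Lambda_j)$ and $(Q,\Lambda)$ be coefficients with a common constant
$C_0$. Suppose that $Q_j\to Q$ and $\Lambda_j(\cdot,k)\to\Lambda(\cdot,k)$
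weakly-$*$ in $L^\infty(\T)$ for each $k$. If \eqref{cell} has a nondegenerate
solution for $(Q,\Lambda)$, then it has one for $(Q_j,\Lambda_j)$ when $j$ is
large.
\end{lemma}
\begin{proof}
On symmetric fields of mean zero in $\ell^1(C^{1/4})$, consider the quadratic
map
\[
\K(b,d)=\Big(\mathcal H^{-1}\big[\curl(w\times b)-d\,\partial_0b\big],\
d+\varphi(b-b_0)\Big),
\]
and define $\K_j$ likewise. By \eqref{heat}, the blocks of
$\mathcal H^{-1}\nabla$ are compact from $L^\infty$ to $C^{1/4}$, with norms at
most $C|k|^{-1/2}$. Thus the second derivatives are uniformly bounded and $\K'$
is compact. In particular the given solution is a regular fixed point.

By Lemma \ref{persist} it remains to show that
$\K_j(b_j,d_j)-\K(b_j,d_j)\to0$ for every bounded sequence $(b_j,d_j)$. The
bound on the blocks reduces this to a single mode $k$. Along a subsequence,
$d_j$ converges and each $\hat b_j(\cdot,l)$ converges uniformly. The modes
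$|l|>n$ of the velocity have total size $O(n^{-3})$. Hence the $k$th
coefficient of $w\times b_j$ has the same weak-$*$ limit whether $w$ is
computed with $\Lambda_j$ or with $\Lambda$. The two corresponding periodic
solutions of the equation for the mode $k$ are uniformly Lipschitz, and all
their uniform limits solve the same linear equation. That equation has a unique
periodic solution, so their difference tends to zero in $C^{1/4}$.
\end{proof}

\subsection{A model with three active directions}
Let $\beta_1$ and $\beta_2$ be $\pi$-periodic, equal on $[0,\pi)$ to
$\frac2\pi\mathbf 1_{[0,\pi/2)}$ and $\frac2\pi\mathbf 1_{[\pi/2,\pi)}$
respectively. Put $\delta=L^{-1/2}$, $K_1=K_2=\delta^{-1}\beta_1$ and
$K_3=\delta^7\beta_2$. With $P_j=I-e_j\otimes e_j$, define
\[
\Lambda_*(\tau,k)=\begin{cases}
K_j(\tau)|k|^{-2}P_j&\mbox{if }k\in\R e_j,\ j=1,2,3,\\
0&\mbox{otherwise.}\end{cases}
\]
Thus only the modes on the three axes generate a velocity.

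\begin{lemma}\label{model}
For large $L$, system \eqref{cell} with coefficients $(I,\Lambda_*)$ has a
nondegenerate solution.
\end{lemma}
\begin{proof}
\textit{Step one. Rescaling.}
Put $z=\delta^2y_3\in\T$ and
$\nabla_\delta=(\partial_1,\partial_2,\delta^2\partial_z)$. Let $l\in\Z$ be the
frequency in $z$. Write
\[
b=Z+\delta q+\delta^2a,\qquad a=a^{(1)}(\tau,y_1)+a^{(2)}(\tau,y_2),
\]
where $Z=Z(\tau,z)$ is horizontal and $q$ contains the modes off the axes. Then
\[
w=\delta(\xi+\zeta),\qquad\xi=\beta_1\curl^{-3}a,\qquad
\zeta=\beta_2\curl_z^{-3}Z,
\]
with $\curl_z=e_3\times\partial_z$. Let $\Pi_q,\Pi_a$ be the projections onto
the modes of $q$ and $a$, let $\langle\cdot\rangle$ be the mean in $(y_1,y_2)$,
and let $\mathcal H_\delta=\partial_\tau+d\,\partial_0-\nabla_\delta^2$. Since
$\zeta\times Z$ is parallel to $e_3$ and $\langle\xi\times a\rangle$ does not
depend on $z$, system \eqref{cell} becomes
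\begin{equation}\label{scaled}
\left\{\begin{aligned}
(\partial_\tau-\delta^4\partial_z^2)Z&=\delta^4\curl_z\langle\xi\times q\rangle,\\
\mathcal H_\delta q&=\Pi_q\nabla_\delta\times
\big[\xi\times Z+\delta(\xi+\zeta)\times(q+\delta a)\big],\\
\mathcal H_0a&=\Pi_a\nabla_0\times\big[(\xi+\zeta)\times(q+\delta a)\big].
\end{aligned}\right.
\end{equation}
We take $a,q\in\ell^1(C^0)$ and give $Z$ the norm
$\sum_l|l|^{1/2}\|\hat Z(\cdot,l)\|_{C^0}$. Inverting the left-hand sides and
appending a condition \eqref{phase} on $a$, we obtain a fixed point problem for
a map $\K_\delta$ of $(Z,q,a,d)$.

The operator $\delta^4(\partial_\tau+\delta^4l^2)^{-1}:L^\infty\to C^0$ has
norm $l^{-2}$. As $\delta\to0$ it converges in norm to $l^{-2}$ times the mean
in $\tau$. Including $\curl_z$ and the weight, the blocks in the first equation
are $O(|l|^{-1/2})$. In the other two equations $(k_1,k_2)\neq0$, and the
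blocks of $\mathcal H_\delta^{-1}\nabla_\delta$ and of its derivatives in $d$
are $O(|(k_1,k_2)|^{-1})$. Each block converges in norm, and $\xi\times Z$
inherits the weight $|l|^{1/2}$ from $Z$. Therefore, on bounded sets, the maps
$\K_\delta$ have uniformly bounded second derivatives and converge uniformly to
a map $\K_0$ with compact derivative. It suffices to find a fixed point of
$\K_0$, with $\partial_0a\neq0$, at which $I-\K_0'$ is injective.

\textit{Step two. The limit system.}
At a fixed point of $\K_0$, the field $Z$ does not depend on $\tau$, and
$\mathcal H_0q=(Z\cdot\nabla_0)\xi$. Hence
\[
q=Z_1\partial_1X^{(1)}+Z_2\partial_2X^{(2)},\qquad
X^{(j)}=\mathcal H_0^{-1}\xi^{(j)}.
\]
We have $\Pi_a(\xi\times q)=0$ because $Z$ has mean zero, and
$\nabla_0\times(\zeta\times q)=-(\zeta\cdot\nabla_0)q$. Also
$\xi^{(j)}\times\partial_jX^{(j)}=-(\xi^{(j)}\cdot\curl X^{(j)})e_j$. The
symmetry determines $a^{(2)}$ from the $2\pi$-periodic field $a^{(1)}$, and
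requires $Z_2(z)=Z_1(-z)$. Dropping the index $(1)$, we are left with
\begin{equation}\label{limit}
\mathcal H_0X=\beta_1\curl^{-3}a,\qquad
\mathcal H_0a=-\Gamma\beta_2\,\partial_1^2X,\qquad
Z''+\chi\curl_zZ=0.
\end{equation}
Here $\Gamma$ is the mean of $Z_1(\curl_z^{-3}Z)_1$ in $z$, and $\chi$ is the
mean of $-\xi\cdot\curl X$ in $(\tau,y_1)$.

The first components of $X$ and $a$ vanish. Expand the others in the helical
modes of frequency $j\geq1$, on which $\curl=\pm j$. Their complex amplitudes
solve
\[
\mathsf x'+(j^2+ijd)\mathsf x=\pm j^{-3}\beta_1\mathsf a,\qquad
\mathsf a'+(j^2+ijd)\mathsf a=j^2\Gamma\beta_2\mathsf x.
\]
The monodromy over $[0,2\pi]$ is $e^{-2\pi(j^2+ijd)}B_{j,\pm}^2$, where
\[
B_{j,\pm}=\begin{pmatrix}1&0\\ j^2\Gamma&1\end{pmatrix}
\begin{pmatrix}1&\pm j^{-3}\\0&1\end{pmatrix}
\]
has determinant $1$ and trace $2\pm\Gamma/j$. For $d=0$, a nonzero periodic
solution therefore exists exactly when $|2\pm\Gamma/j|=2\cosh(j^2\pi)$.

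Choose $d=0$ and $\Gamma=2+2\cosh\pi$. The condition holds for the mode
$(1,-)$, and $B_{1,-}$ has the simple eigenvalue $-e^\pi$. It fails for
$(1,+)$. It fails for $j\geq2$ too, because $3+\cosh\pi<2\cosh4\pi$. Let
$(X,a)$ be a nonzero periodic solution in the mode $(1,-)$. Then $\curl X=-X$
and $\xi=\partial_\tau X+X$, so $\chi$ is the mean of $|X|^2$. We normalize so
that $\chi=1$. The field
\[
Z=\sqrt{2\Gamma}\,\big(\sin(z+\pi/4),\cos(z+\pi/4),0\big)
\]
is symmetric, satisfies $\curl_zZ=Z$ and produces the chosen $\Gamma$. This
solves \eqref{limit}, with $\partial_0a\neq0$.

\textit{Step three. The linearization.}
Let dots denote a solution of the linearization of \eqref{limit}. In every mode
other than $(1,-)$, the pair $(\dot X,\dot a)$ solves a homogeneous equation
and vanishes. In the mode $(1,-)$, pairing the linearized periodicity condition
with a left eigenvector shows that the simple multiplier
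\[
e^{-2\pi(1+id)}\vartheta(\Gamma)^2,\qquad\vartheta+\vartheta^{-1}=2-\Gamma,
\]
has zero derivative in the direction $(\dot\Gamma,\dot d)\in\R^2$. At
$\vartheta=-e^\pi$ and $d=0$, its derivative in $\Gamma$ is real and nonzero,
and its derivative in $d$ is $-2\pi i$. Thus $\dot\Gamma=\dot d=0$.
Consequently $(\dot{\mathsf x},\dot{\mathsf a})=\omega(\mathsf x,\mathsf a)$
for some $\omega\in\mathbb C$, and $\dot\chi=2\re\omega$.

The last equation gives $\dot Z''+\curl_z\dot Z=-\dot\chi Z$. The operator on
the left is self-adjoint, and its kernel among symmetric fields of mean zero is
$\R Z$. Hence $\dot\chi=0$ and $\dot Z\in\R Z$. Since $\dot\Gamma=0$, we get
$\dot Z=0$. Only an imaginary $\omega$ remains. This is the translation along
$g_0$, which \eqref{phase} excludes.
\end{proof}

From now on we fix such an $L$.

\subsection{Realization by a periodic shear}
A horizontal function $s(\tau)$ is \emph{antiperiodic} if
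$s(\tau+\pi)=-s(\tau)$. Given such an $s$ and numbers $\rho>0$,
$\epsilon\geq0$, define
\begin{equation}\label{D}
D_1=\rho g_1\cdot\nabla_y,\qquad D_2=\rho g_2\cdot\nabla_y,\qquad
D_3=\partial_0-s_1D_1-s_2D_2+\epsilon\partial_\tau.
\end{equation}
These derivations commute with one another, and
$[\partial_\tau,D_3]=-s'\cdot D$. We write $D^2=D\cdot D$. For any field
$\mathcal G$, the commutation relation shows that
\begin{equation}\label{div}
\begin{gathered}
(\partial_\tau+d\,\partial_0-\kappa D^2)\Omega=\Omega_3s'+D\times\mathcal G\\
\mbox{implies}\qquad
(\partial_\tau+d\,\partial_0-\kappa D^2)(D\cdot\Omega)=0.
\end{gathered}
\end{equation}
In this subsection $\epsilon=0$. The \emph{sheared cell problem} is
\begin{equation}\label{shear}
\big(\partial_\tau+d\,\partial_0-\tfrac12D^2\big)\Omega
=\Omega_3s'+D\times(W\times\Omega),\qquad W=(D^2)^{-2}D\times\Omega.
\end{equation}
It is posed for real fields of mean zero in $y$ with the symmetry
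\begin{equation}\label{sym}
\Omega(\tau+\pi,Ry)=\operatorname{diag}(-1,-1,1)\,\Omega(\tau,y).
\end{equation}
Nondegeneracy is understood as in Definition \ref{nondeg}.

\begin{theorem}\label{ssp}
There are $\rho$, with $1/\rho\in\mathbb N$, and a smooth antiperiodic $s=s^0$
for which \eqref{shear} has a nondegenerate solution $(\Omega^0,d^0)$.
\end{theorem}
\begin{proof}
Let $n=g_0-\rho s_1g_1-\rho s_2g_2$. This vector can be any point of the plane
$n_1+n_2=2$, and $s$ is antiperiodic exactly when $n(\tau+\pi)=Rn(\tau)$. Let
$F$ have columns $\rho g_1,\rho g_2,n$. Then $D=F^T\nabla_y$ and
$\det F=2\rho^2$. Put
\[
G=FF^T=\rho^2(g_1\otimes g_1+g_2\otimes g_2)+n\otimes n,\qquad
\Lambda_G(k)=\frac1{k\cdot Gk}\Big(G-\frac{Gk\otimes Gk}{k\cdot Gk}\Big).
\]
By \eqref{div}, solutions of \eqref{shear} and of its linearization satisfy
$D\cdot\Omega=0$. For such fields, the identity
$(F^T\xi)\times(F^T\zeta)=(\det F)F^{-1}(\xi\times\zeta)$ gives
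\[
FW=(\det F)^{-1}\Lambda_G\curl^{-1}(F\Omega),\qquad
F\big[D\times(W\times\Omega)\big]=\curl(FW\times F\Omega).
\]
Moreover $\partial_\tau(F\Omega)=F(\partial_\tau\Omega-\Omega_3s')$. Hence, for
any $\eta>0$, the substitution $b=\eta F\Omega/(2\rho^4)$ transforms
\eqref{shear}--\eqref{sym} into \eqref{cell} with coefficients
\begin{equation}\label{real}
\big(\tfrac12G,\ \eta^{-1}\rho^2\Lambda_G\big).
\end{equation}
For bounded $n$ and $\rho\leq1$ we have $k\cdot Gk\geq C^{-1}\rho^2|k|^2$, and
so $\rho^2|\Lambda_G(k)|\leq C|k|^{-2}$. Directly from the definition,
\begin{equation}\label{orr}
\lim_{\rho\to0}\rho^2\Lambda_G(k)=\begin{cases}
\dfrac{n\otimes n}{(g_1\cdot k)^2+(g_2\cdot k)^2}&\mbox{if }n\cdot k=0,\\[2mm]
0&\mbox{otherwise.}\end{cases}
\end{equation}
On the three axes the denominator equals $|k|^2$.

Let $U,U'$ be independent and uniformly distributed on $[-\sqrt3,\sqrt3]$. Let
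$\mu_0,\mu_1,\mu_2,\mu_3$ be the laws of
\[
g_0+Ug_1+\sqrt2\,U'g_2,\qquad(0,2,2U),\qquad(2,0,2U),\qquad g_0+Ug_1.
\]
They are carried by the plane $n_1+n_2=2$, and their second moments are $2I$,
$4P_1$, $4P_2$ and $2P_3$. For $k\neq0$, the set $\{n\cdot k=0\}$ is
$\mu_0$-null. For $j\geq1$ it has full $\mu_j$-measure if $k\in\R e_j$, and is
$\mu_j$-null otherwise. For small $\eta$,
\[
\mu_\tau=\mu_0+\eta\Big[\frac{K_1(\tau)}4(\mu_1-\mu_0)
+\frac{K_2(\tau)}4(\mu_2-\mu_0)+\frac{K_3(\tau)}2(\mu_3-\mu_0)\Big]
\]
is an $R$-invariant probability measure. Let
$(Q_{\eta,\rho},\Lambda_{\eta,\rho})$ be the average of \eqref{real} with
respect to $\mu_\tau(dn)$. By \eqref{orr} and dominated convergence, these
coefficients converge as $\rho\to0$, in the sense of Lemma \ref{open}, to
$(Q_\eta,\Lambda_*)$, where $Q_\eta=I+O(\eta)$.

We now apply Lemma \ref{open} three times. Starting from Lemma \ref{model}, fix
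$\eta$ so that $(Q_\eta,\Lambda_*)$ admits a nondegenerate solution. Next fix
$\rho$, with $1/\rho\in\mathbb N$, so that
$(Q_{\eta,\rho},\Lambda_{\eta,\rho})$ does. Finally, take uniformly bounded
smooth curves $n^j$ in the plane, with $n^j(\tau+\pi)=Rn^j(\tau)$, such that
$\phi(n^j)\to\int\phi\,d\mu_\tau$ weakly-$*$ for every continuous $\phi$. To
construct them, note that $\mu_\tau$ is constant on each half of $(0,\pi)$. On
each half, evaluate at $j\tau$ a periodic function with this distribution.
Approximate the result within $1/j$ in $L^1$ by a smooth curve equal to $g_0$
near $0$ and $\pi$, and extend by the symmetry. Along $n^j$, the coefficients
\eqref{real} converge weakly-$*$ to $(Q_{\eta,\rho},\Lambda_{\eta,\rho})$, so
any large $j$ gives the required shear.
\end{proof}

\section{Exact solutions with a fixed control}
\subsection{The equations for the profiles}
Let $N$ be a positive integer, to be fixed independently of $\nu$. Let
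$\lambda$ be the least positive multiple of $L/\rho$ with
$\nu\lambda^2\geq1/2$, and put
\[
c=\frac1N,\qquad\theta=\frac1{\alpha N^2},\qquad\epsilon=\frac N\lambda,\qquad
\kappa=\nu\lambda^2.
\]
Then $(\epsilon,\kappa)\to(0,1/2)$ as $\nu\to0$. Given an antiperiodic $s$ and
$d\in\R$, let $h(x_3)$ be a primitive of $s(Nx_3)$, and set
\begin{equation}\label{coord}
\tau=Nx_3,\qquad
y=\lambda\big[\rho(x_1-h_1)g_1+\rho(x_2-h_2)g_2+(x_3-ct)g_0\big]+t\,d\,g_0.
\end{equation}
By the choice of $\lambda$, this defines a map from $\T^3\times\R$ to
$\T\times Y$ which is periodic in $t$. With $u_s=c(s(\tau)+e_3)$, we have on
functions of $(\tau,y)$
\[
\nabla_x=\lambda D,\qquad
\partial_t+u_s\cdot\nabla_x=\partial_\tau+d\,\partial_0.
\]
We look for a solution of \eqref{lans} of the form
\begin{equation}\label{ansatz}
u=u_s+\lambda^{-1}W(\tau,y),\qquad f=\alpha N\Phi'(Nx_3),
\end{equation}
where $\Phi$ is horizontal and antiperiodic and $W$ has mean zero in $y$. Then
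\[
m=ce_3+\alpha N\mathsf m(\tau)+\alpha\lambda M,\qquad
\mathsf m=\theta s-s'',\qquad M=(\theta\epsilon^2-D^2)W.
\]

Averaging in $(x_1,x_2)$ corresponds to the projection $\Pi$ onto the modes
$k\in\Z g_0$. We mark the modes $k\notin\Z g_0$ by $\sharp$, and the modes
$jg_0$ with $j\neq0$ by $\flat$. Thus $W=W^\sharp+W^\flat$, and we take
$W^\flat$ horizontal. We have $\curl m=\alpha\lambda^2\Omega$, where
\begin{equation}\label{Om}
\Omega=\Omega^\sharp+e_3\times D_3M^\flat+\epsilon^2e_3\times\mathsf m'.
\end{equation}
Our unknowns are $(\Omega^\sharp,d,s)$. From them we compute, in this order,
\begin{gather}
M^\sharp=(-D^2)^{-1}D\times\Omega^\sharp,\qquad
W^\sharp=(\theta\epsilon^2-D^2)^{-1}M^\sharp,\label{e1}\\
\Sigma_i=\Pi\big(W_3^\sharp M_i^\sharp-D_3W^\sharp\cdot D_iW^\sharp\big)
\quad(i=1,2),\qquad\Sigma=\overline\Sigma(\tau)+\Sigma^\flat,\label{e2}\\
M^\flat=-(\partial_\tau+d\,\partial_0-\kappa D_3^2)^{-1}D_3\Sigma^\flat,\qquad
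W^\flat=(\theta\epsilon^2-D_3^2)^{-1}M^\flat,\label{e3}\\
\mathsf m=(1-\kappa\epsilon^2\partial_\tau)^{-1}(\Phi-\overline\Sigma),\label{e4}
\end{gather}
and then $\Omega$ by \eqref{Om}. Here $\overline\Sigma$ is the mean of $\Sigma$
in $y$. The equations to be solved are
\begin{equation}\label{fixed}
\left\{\begin{aligned}
\Omega^\sharp&=(\partial_\tau-\kappa D^2)^{-1}\big[-d\,\partial_0\Omega^\sharp
+\Omega_3^\sharp s'+D\times(W\times\Omega)^\sharp\big],\\
d&=d+\varphi\big(\Omega^\sharp-(\Omega^0)^\sharp\big),\\
s&=(\theta-\partial_\tau^2)^{-1}\mathsf m.
\end{aligned}\right.
\end{equation}

The first line is the $\sharp$ part of the curl of \eqref{lans}. To see the
meaning of \eqref{e3} and \eqref{e4}, average the first two components of
\eqref{lans} in $(x_1,x_2)$. By the second form in \eqref{forms}, the result is
\begin{equation}\label{mean}
(\partial_t+c\partial_3-\nu\partial_3^2)\Pi m_i+\alpha\partial_3\Sigma_i=f_i,
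\qquad i=1,2.
\end{equation}
Its $\flat$ part is \eqref{e3}, and its mode $k=0$ follows by differentiating
\eqref{e4}.

Denote the right-hand side of \eqref{fixed} by $\K_{\epsilon,\kappa}$. It acts
on the space $\mathbb X$ of real triples $(\Omega^\sharp,d,s)$ such that
$\Omega^\sharp\in\ell^1(H^1)$ satisfies \eqref{sym} and $s\in H^2(\T)$ is
horizontal and antiperiodic. These symmetries are preserved, because
$(\tau,y)\mapsto(\tau+\pi,Ry)$ transforms $D$ into $(-D_1,-D_2,D_3)$.

\subsection{Estimates uniform in the viscosity}
In this subsection $\theta>0$ and $\Phi\in H^1(\T)$ are fixed,
$\kappa\in[1/2,1]$, and $\epsilon\geq0$ is small. All bounds and limits are
uniform on bounded subsets of $\mathbb X$. A circle marks the value at
$(\epsilon,\kappa)=(0,1/2)$, as in $D^\circ$ and $\K^\circ$.

\begin{lemma}\label{res}
On a mode $k\notin\Z g_0$, let $\mathcal R=(\partial_\tau-\kappa D^2)^{-1}$,
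and let $\mathcal E$ be one of $(-D^2)^{-1}$, $(\theta\epsilon^2-D^2)^{-1}$ and
$\mathcal R$. The following hold uniformly in $k$.
\begin{itemize}
\item[(a)] The operators $\mathcal E$, $D_i\mathcal E$, $\mathcal ED_j$ and
$D_i\mathcal ED_j$, and their derivatives of each order with respect to $s$,
are bounded on $L^2(\T)$ and on $H^1(\T)$.
\item[(b)] $\mathcal R$ is bounded from $L^2$ to $H^1$, and in the operator
norm of $H^1$
\[
\|\mathcal R\|+\|\mathcal RD_j\|^2\leq C|k|^{-1}(\epsilon+|k|^{-1}).
\]
\item[(c)] As $(\epsilon,\kappa)\to(0,1/2)$, the operators $|k|\mathcal R$ and
$\mathcal RD_j$ converge in the operator norm of $H^1$. For the first two
choices of $\mathcal E$, the operators $\mathcal E$, $D_i\mathcal E$ and
$\mathcal ED_j$ converge in norm from $H^1$ to $L^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The $D_i$ are skew-symmetric. On the mode $k$, $D_1$ and $D_2$ are
constants, and one of them has modulus at least $\rho/L$. So it suffices to
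treat $D_i\mathcal ED_j$. The inequality
$\re(\mathcal E^{-1}\phi,\phi)\geq\frac12\|D\phi\|^2$ shows that the periodic
problem defining $\mathcal E$ is uniquely solvable, and gives the bound on
$L^2$. With $B=-(s'\otimes e_3+e_3\otimes s')$, we have
\begin{equation}\label{comm}
[\partial_\tau,D_3]=-s'\cdot D,\qquad
[\partial_\tau,\mathcal E]=\tilde\kappa\sum_{i,j}\mathcal ED_iB_{ij}D_j\mathcal E,
\qquad\tilde\kappa\in\{1,\kappa\}.
\end{equation}
Since $s'$ is bounded and commutes with $D_1,D_2$, the commutator of
$\partial_\tau$ with $D_i\mathcal ED_j$ is bounded on $L^2$. This gives the
bound on $H^1$. The derivatives of $D_3$ and $\mathcal E$ in a direction
$\dot s$ are given by the right-hand sides of \eqref{comm}, with $\dot s$ in
place of $s'$. Iterating these formulas proves (a).

(b) Let $\phi=\mathcal Rg$. Integration by parts and \eqref{comm} give
$|\re(\phi',D^2\phi)|\leq C\|D\phi\|^2$. Expanding
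$\|g\|^2=\|\phi'-\kappa D^2\phi\|^2$ and using (a), we get
$\|\phi'\|\leq C\|g\|$. Therefore, by \eqref{D},
\[
|k|\,\|\phi\|\leq C\big(\|D\phi\|+\epsilon\|g\|\big),\qquad
\|D\phi\|^2\leq2\|g\|\,\|\phi\|.
\]
These two inequalities yield
$\|\mathcal R\|+\|D_j\mathcal R\|^2\leq C|k|^{-1}(\epsilon+|k|^{-1})$ on $L^2$.
The same argument applies to the adjoint $-\partial_\tau-\kappa D^2$, and so
bounds $\mathcal RD_j$. By \eqref{comm} and (a), the estimate passes to $H^1$.

(c) For $\mathcal R$, part (b) reduces the claim to a fixed $k$. We write
\[
\mathcal R-\mathcal R^\circ
=\mathcal R\big(\kappa D^2-\tfrac12(D^\circ)^2\big)\mathcal R^\circ.
\]
The right factor maps $H^1$ to $H^2$, the middle one tends to zero from $H^2$
to $L^2$, and the left one is bounded from $L^2$ to $H^1$. Also
$D-D^\circ=\epsilon e_3\partial_\tau$ is $O(\epsilon)$ from $H^1$ to $L^2$, so
$\mathcal R(D-D^\circ)\to0$ on $H^1$. For the other two operators we use
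\[
\mathcal E-\mathcal E^\circ=\mathcal E\big[D\cdot(D-D^\circ)
+(D-D^\circ)\cdot D^\circ-\tilde\theta\epsilon^2\big]\mathcal E^\circ,
\qquad\tilde\theta\in\{0,\theta\}.
\]
By (a), all the differences in question are $O(\epsilon)$ from $H^1$ to $L^2$.
\end{proof}

\begin{lemma}\label{conv}
On bounded subsets of $\mathbb X$, the maps $\K_{\epsilon,\kappa}$ are $C^2$,
with uniformly bounded second derivatives, and they converge uniformly to
$\K^\circ$. The fields $W,DW,M,\mathsf m,\Omega$ are bounded in $\ell^1(H^1)$
and converge in $\ell^1(L^2)$ to their values at $(0,1/2)$.
\end{lemma}
\begin{proof}
Say that a quantity has property (P) if it is bounded in $\ell^1(H^1)$,
together with its derivatives of each order with respect to the unknowns, and
converges in $\ell^1(L^2)$ to its value at $(0,1/2)$. Products preserve (P). By
Lemma \ref{res}, the fields $M^\sharp$, $W^\sharp$, $DW^\sharp$ and $\Sigma$
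have (P).

On the mode $jg_0$, $j\neq0$, with frequency $l$ in $\tau$, put
\[
r=2j+\epsilon l,\qquad\sigma=i(l+2jd)+\kappa r^2.
\]
Up to constants of modulus one, $M^\flat$, $D_3M^\flat$, $W^\flat$ and
$D_3W^\flat$ are obtained from $\Sigma^\flat$ by the multipliers
\[
\frac r\sigma,\qquad\frac{r^2}\sigma,\qquad
\frac r{(\theta\epsilon^2+r^2)\sigma},\qquad
\frac{r^2}{(\theta\epsilon^2+r^2)\sigma}.
\]
If $\epsilon|l|\leq|j|$, then $|r|\geq|j|\geq1$. Otherwise
$|\sigma|\geq|j|/(2\epsilon)$ for small $\epsilon$, while
$|r|/(\theta\epsilon^2+r^2)\leq1/(2\epsilon\sqrt\theta)$. In both cases
$|j|+r^2\leq C|\sigma|$. Hence the four multipliers and their derivatives in
$d$ are bounded. For $|l|\leq\epsilon^{-1/2}$ we have
$r=2j(1+O(\epsilon^{1/2}))$, so in that range they converge uniformly. They
therefore converge in norm from $H^1$ to $L^2$, uniformly in $j$, and the four
fields have (P).

By \eqref{e4}, $\mathsf m$ has (P). So does $\epsilon^2\mathsf m'$, with limit
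zero. Thus $\Omega$ and $\mathcal G=(W\times\Omega)^\sharp$ have (P). The
bounds on the derivatives of $\K_{\epsilon,\kappa}$ now follow from Lemma
\ref{res}, and its third component converges in $H^2$. In its first component,
the terms with $\partial_0\Omega^\sharp$ and $\Omega_3^\sharp s'$ converge by
Lemma \ref{res}(c). For the last term we write
\[
\mathcal RD\times\mathcal G-\mathcal R^\circ D^\circ\times\mathcal G^\circ
=(\mathcal RD-\mathcal R^\circ D^\circ)\times\mathcal G
+\mathcal R^\circ D^\circ\times(\mathcal G-\mathcal G^\circ).
\]
The first summand tends to zero in $\ell^1(H^1)$ by (c). In the second, the
high modes are uniformly small by (b). Each remaining mode tends to zero,
because there $\mathcal R^\circ D^\circ$ is bounded from $L^2$ to $H^1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\textit{Step one. Choice of the control.}
Let $(\epsilon,\kappa)=(0,1/2)$. The first two equations of \eqref{fixed} then
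involve neither $\theta$ nor $\Phi$. By \eqref{div}, their solutions satisfy
$D\cdot\Omega^\sharp=0$, that is, $\Omega^\sharp=D\times M^\sharp$. The
identity \eqref{forms}, written with the commuting derivations $D_i$, gives
$\Pi(W\times\Omega)_i=-D_3\Sigma_i$ for $i=1,2$. Hence \eqref{e3} is equivalent
to the $\flat$ part of \eqref{shear}. So the first equation of \eqref{fixed} is
\eqref{shear} with the $\flat$ modes eliminated, and the same is true of the
linearized equations. We have $\partial_0(\Omega^0)^\sharp\neq0$, since
otherwise $\Sigma^\flat=0$ and $\partial_0\Omega^0=0$. We choose $\varphi$
nonzero on this field.

The derivative of the first two components of $\K^\circ$ with respect to
$(\Omega^\sharp,d)$ is compact, by Lemma \ref{res}(b). Theorem \ref{ssp} and
the implicit function theorem therefore determine $(\Omega^\sharp,d)$ as a
$C^1$ function of $s$ near $s^0$. Let $\mathcal S(s)\in H^1$ be the resulting
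mean stress $\overline\Sigma$. It does not depend on $\theta$. For
\[
\Phi^0=\theta s^0-(s^0)''+\mathcal S(s^0),
\]
the triple $((\Omega^0)^\sharp,d^0,s^0)$ is a fixed point of $\K^\circ$. It is
regular provided that
\[
I+(\theta-\partial_\tau^2)^{-1}\mathcal S'(s^0)
\]
is invertible on antiperiodic $H^2$ functions. On such functions
$-\partial_\tau^2\geq1$. Thus the second term is a compact analytic family on
$\mathbb C\setminus(-\infty,-1]$, and its norm tends to zero as
$\theta\to+\infty$. By Lemma \ref{fred}, the exceptional values of $\theta$ do
not accumulate at $0$. We fix $N$ so that $\theta=1/(\alpha N^2)$ is not
exceptional.

By Lemma \ref{persist}, we may replace $\Phi^0$ by a partial sum $\Phi$ of its
Fourier series and keep a regular fixed point $(\Omega_*^\sharp,d_*,s_*)$ of
$\K^\circ$ with $\Omega_*^\sharp\neq0$. The control $f$ in \eqref{ansatz} is
now fixed. It is a trigonometric polynomial of mean zero.

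\textit{Step two. Construction of the solutions.}
By Lemmas \ref{persist} and \ref{conv}, for every small $\nu$ the map
$\K_{\epsilon,\kappa}$ has a fixed point, and these fixed points converge in
$\mathbb X$ to $(\Omega_*^\sharp,d_*,s_*)$. Define $u^\nu$ by \eqref{coord} and
\eqref{ansatz}. It is solenoidal, and has period $2\pi/(\lambda c-d)$ in time.
By \eqref{div} and the energy inequality on each mode,
$D\cdot\Omega^\sharp=0$. Hence $\curl m=\alpha\lambda^2\Omega$. The series for
$u^\nu$, $\nabla u^\nu$, $m$ and $\curl m$ converge uniformly.

Let $E$ be the residual of \eqref{lans} without the pressure. By the first
equation of \eqref{fixed}, $E^\sharp$ is curl-free. Since it has mean zero, it
is a gradient. By \eqref{mean}, $\Pi E$ is parallel to $e_3$. It has mean zero
in $x_3$, because $\Pi m_3=c$ and the nonlinear term is a divergence. So
$\Pi E$ is a gradient too, and $u^\nu$ solves \eqref{lans} in distributions.
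Its vorticity $\omega=\curl m$ is a bounded time-periodic solution of
\[
\omega_t-\nu\Delta\omega=\curl(u^\nu\times\omega+f).
\]
Parabolic regularity then shows that $u^\nu$ is smooth.

\textit{Step three. The dissipation.}
The gradient of $u^\nu$ is the sum of $\nabla u_s$ and $DW$, which are
uniformly bounded, as is $u^\nu$ itself. The spatial mean of $u^\nu$ is
conserved, and its time average is $ce_3$. This proves (i).

We have $Au^\nu=\alpha^{-1}(m-u^\nu)=\lambda M+O(1)$ uniformly, so
\[
\nu\alpha\|Au^\nu(t)\|^2=\alpha\kappa\int_{\T^3}|M|^2dx+o(1).
\]
The profile $|M|^2$ is bounded in $\ell^1(H^1)$. Its $\sharp$ modes integrate
to zero in $(x_1,x_2)$. Its mode $jg_0$, $j\neq0$, carries the factor
$e^{2ij\lambda x_3}$, and one integration by parts shows that all these modes
together contribute $O(\epsilon)$, uniformly in $t$. Its mode $k=0$ converges,
by Lemma \ref{conv}. Therefore (ii) holds, with $c_*$ equal to
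$\frac\alpha2(2\pi)^3$ times the mean of $|M_*|^2$ over $\T\times Y$. Here
$M_*$ is the limit profile, and $c_*>0$ because
$D^\circ\times M_*^\sharp=\Omega_*^\sharp\neq0$.

Finally, $u^\nu\to\bar u=c(s_*(Nx_3)+e_3)$ uniformly. Averaging \eqref{energy}
over one period and letting $\nu\to0$, we find $(f,\bar u)=c_*$. If $\bar u$
solved the inviscid equation, we would have
$f=c\,\partial_3(1-\alpha\partial_3^2)\bar u$, and hence $(f,\bar u)=0$. This
proves (iii). \qed

\begin{thebibliography}{99}
\bibitem{BN} R. Beekie and M. Novack, \emph{Non-conservative solutions of the
Euler-$\alpha$ equations}, arXiv:2111.01027.
\bibitem{BT} D.W. Boutros and E.S. Titi, \emph{Onsager's conjecture for subgrid
scale $\alpha$-models of turbulence}, arXiv:2207.03416.
\bibitem{BDL} E. Bru\`e and C. De Lellis, \emph{Anomalous dissipation for the
forced 3D Navier-Stokes equations}, Comm. Math. Phys. 400 (2023), 1507--1533.
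\bibitem{chen} S. Chen, C. Foias, D.D. Holm, E. Olson, E.S. Titi and S. Wynne,
\emph{Camassa-Holm equations as a closure model for turbulent channel and pipe
flow}, Phys. Rev. Lett. 81 (1998), 5338--5341.
\bibitem{Ch} A. Cheskidov, \emph{Dissipation anomaly and anomalous dissipation
in incompressible fluid flows}, arXiv:2311.04182.
\bibitem{CP} A. Cheskidov and Q. Peng, \emph{Anomalous dissipation at
Onsager-critical regularity}, arXiv:2512.24568.
\bibitem{DF} C.R. Doering and C. Foias, \emph{Energy dissipation in body-forced
turbulence}, J. Fluid Mech. 467 (2002), 289--306.
\bibitem{FHT1} C. Foias, D.D. Holm and E.S. Titi, \emph{The Navier-Stokes-alpha
model of fluid turbulence}, Phys. D 152--153 (2001), 505--519.
\bibitem{FHT2} C. Foias, D.D. Holm and E.S. Titi, \emph{The three dimensional
viscous Camassa-Holm equations, and their relation to the Navier-Stokes
equations and turbulence theory}, J. Dynam. Differential Equations 14 (2002),
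1--35.
\bibitem{GH} J.D. Gibbon and D.D. Holm, \emph{Length-scale estimates for the
LANS-$\alpha$ equations in terms of the Reynolds number}, arXiv:nlin/0603059.
\bibitem{MOV} E. Mallea-Zepeda, E. Ortega-Torres and E.J. Villamizar-Roa,
\emph{An optimal control problem for the Navier-Stokes-$\alpha$ system},
arXiv:1905.01415.
\bibitem{Orr} W.M'F. Orr, \emph{The stability or instability of the steady
motions of a perfect liquid and of a viscous liquid}, Proc. Roy. Irish Acad. A
27 (1907), 9--138.
\bibitem{PHMP} J. Pietarila Graham, D.D. Holm, P.D. Mininni and A. Pouquet,
\emph{Highly turbulent solutions of LANS-$\alpha$ and their LES potential},
arXiv:0704.1928.
\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics
I: Functional Analysis}, Academic Press, 1980.
\bibitem{Rob} G.O. Roberts, \emph{Spatially periodic dynamos}, Philos. Trans.
Roy. Soc. London A 266 (1970), 535--558.
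\bibitem{VO} E.J. Villamizar-Roa and E. Ortega-Torres, \emph{A distributed
control problem for a three-dimensional Lagrangian averaged
Navier-Stokes-$\alpha$ model}, arXiv preprint, October 2013.
\bibitem{Wal} F. Waleffe, \emph{On a self-sustaining process in shear flows},
Phys. Fluids 9 (1997), 883--900.
\bibitem{War} J. Warga, \emph{Optimal Control of Differential and Functional
Equations}, Academic Press, 1972.
\end{thebibliography}
\end{document}
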